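\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\newcommand{\mud}{\mu_{\operatorname{d}}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\MC}{\mathsf{C}}
\newcommand{\sign}{\operatorname{sign}}

\title{Generative Modeling When the Optimal Transport Map\\ Is Intractable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model can move Gaussian noise to the data {\it in one shot}, by learning the optimal transport map, or {\it iteratively}, by taking Euler steps along Kantorovich potentials that are re-estimated on the way. We prove that the second route can be superpolynomially cheaper. Assuming only that one-way functions exist, we construct data distributions on $\R^d$ whose optimal transport map has vanishing correlation with every network of polynomial size, whatever its architecture. A least-squares fit of that map therefore collapses to a point. On the same distributions, an Euler scheme whose potentials depend on three coordinates at a time reaches Wasserstein-2 error $\delta$ in $O(d^3\log(d/\delta))$ steps. After a diagonal rescaling of the data, the optimal transport map still cannot be approximated within constant error, although the scores at all noise levels can be approximated in polynomial time. For domain adaptation, a separation with a dimension-free convergence rate holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
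\end{abstract}

\section{Introduction}
Let $\gamma$ be the standard Gaussian measure on $\R^d$ and $\mud$ a data distribution. Many maps push $\gamma$ forward to $\mud$, and optimal transport singles out one of them, the Brenier map $\bt_\gamma^{\mud}$. A large family of generative models sets out to learn this particular map. We ask what this choice costs.

The question comes from Huang and Malik \cite{HM}, who minimize the squared Wasserstein-2 distance $W_2^2(\cdot,\mud)$ by an Euler scheme, estimating a new Kantorovich potential at every step. In a domain adaptation experiment, their iterative algorithm clearly outperforms methods that learn one optimal transport map, and they propose this advantage as a topic for further study \cite[Section 7]{HM}. Their theory cannot account for it. With exact potentials, the iterates stay on the geodesic to $\mud$ \cite[Proposition 5.3]{HM}, and the very first potential already determines the Brenier map. An advantage must come from the limited size of the networks.

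This paper shows that the advantage can be superpolynomial, and that the obstacle is the Brenier map itself rather than a particular way of parameterizing it.

On the iterative side, we consider {\it circuit laws}, which record the values of all wires of a Boolean circuit on a random input, with slightly decreasing amplitudes (Definition~\ref{def:circuit}). We run the Euler scheme of \cite{HM} with potentials that see at most three coordinates and have at most eight parameters. The scheme is not told the wiring of the circuit. Theorem~\ref{thm:sweep} shows that it reaches every circuit law in polynomially many steps.

On the one-shot side, the difficulty is that the Brenier map has no formula: it depends on exponentially many unknown dual weights. Our key estimate, Proposition~\ref{prop:plant}, eliminates them. If the target is carried by at most $2^n$ nearly orthogonal unit vectors, with arbitrary weights, then the optimal coupling is dominated by additive noise models ``$X=Z+\tau V$'', up to a factor $n^3$ and an event of small probability. Predicting the Brenier map is thus as hard as recovering a very weak signal. For a random signal this is impossible, so for a pseudorandom signal it is intractable.

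Theorem~\ref{thm:main}, the main result, combines the two sides. If one-way functions exist, there are circuit laws for which no network of polynomial size approximates $\bt_\gamma^{\mud}$ appreciably better than the zero map does. This holds however much data and time were spent on training. One-shot regression then fails as a generative model as well (Corollary~\ref{cor:collapse}).

The same theorem separates optimal transport from diffusion models. We write each bit of the pseudorandom key as the product of many signs. When these signs have large amplitude, a denoiser can read all of them at noise levels where the pseudorandom signal is still weak, and the scores are easy to compute (Proposition~\ref{prop:score}). Optimal transport, in contrast, can change a product at almost no cost by reversing the sign whose Gaussian coordinate is closest to zero (Lemma~\ref{lem:reduce}). Its choice of key is therefore still dictated by the pseudorandom signal.

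Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:Euler} analyzes the Euler scheme, and Section~\ref{sec:plant} proves the domination estimate. Neither section uses an unproved assumption. Section~\ref{sec:hard} contains the construction and the main theorem. Section~\ref{sec:DA} gives a short counterpart for domain adaptation and discusses limitations.

\subsection{Related Work}
One-shot methods include regression onto a regularized optimal plan \cite{Seguy}, input convex networks \cite{Makkuva}, and minimax solvers with unconstrained maps \cite{Rout}. Ta\c{s}kesen, Shafieezadeh-Abadeh and Kuhn \cite{TSK} proved that computing the transport cost from a cube to a two-point measure is \#P-hard. That result concerns exponentially small errors, and the optimal map there is a single threshold function. Hertrich and Loho \cite{HL} proved exponential lower bounds for input convex networks, which do not apply to unconstrained ones. Transport maps that run in time polynomial in the dimension are studied by Beigi et al.\ \cite{BEMN}, who construct them for product sources. We are not aware of an earlier result showing that a Brenier map from the Gaussian is uncorrelated with all efficient maps, or that it can be hard while the scores are easy.

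The closest result in spirit is that of Gupta et al.\ \cite{Gupta}. They use one-way functions to make posterior sampling hard for a distribution with easy scores, and we follow their idea of placing a seed next to a function of it. Pseudorandom generators were used to fool discriminators in \cite{CLLM}. The flow of a diffusion model is known to differ from the Brenier map in general \cite{LS}. Dogariu and Bruna \cite{DB} show that this flow can itself be exponentially more expensive, in Barron norm, than another transport to the same target.

Iterating low-dimensional transport maps goes back at least to \cite{PKD}; see also \cite{Meng}, and \cite{Leygonie,MBN} for iterations driven by critics. That decreasing weights make optimal transport triangular is the idea of \cite{CGS}. There the ratios of consecutive weights tend to zero, whereas here they may be close to one. The comparison of a null model with a planted one is a familiar device, known as quiet planting \cite{AC,KZ}. We apply it to a version of the random energy model \cite{Derrida} in which the energies are shifted by a Kantorovich potential.

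\subsection{Notation}
We write $[d]:=\{1,\dots,d\}$. For $I\subseteq[d]$, $x_I$ is the restriction of $x\in\R^d$ to $I$, and $\mu^I$ is the corresponding marginal of a measure $\mu$. The Euclidean and $\ell^1$ norms are $|\cdot|$ and $|\cdot|_1$, and $\|\cdot\|$ is the norm of $L^2(\gamma;\R^d)$. The standard normal distribution function is $\Phi$, and $\bar\Phi:=1-\Phi$. A sequence is {\it negligible} if it is $o(n^{-c})$ for every $c>0$.

\section{Preliminaries}\label{sec:prelim}
For probability measures $\mu,\nu$ with finite second moments, $W_2^2(\mu,\nu)$ is the minimum of $\E|X-Y|^2$ over couplings $(X,Y)$ of $\mu$ and $\nu$. Its dual form is
\begin{equation}\label{dual}
\frac12W_2^2(\mu,\nu)=\max_\phi\Big\{\int\phi\,d\mu+\int\phi^c\,d\nu\Big\},\qquad \phi^c(y):=\inf_x\Big\{\frac12|x-y|^2-\phi(x)\Big\}.
\end{equation}
A $c$-concave maximizer is a Kantorovich potential, denoted by $\phi_\mu^\nu$. A coupling is optimal if and only if its support is cyclically monotone, which means that permuting the targets among finitely many of its points never lowers their total cost. If $\mu$ has a density, the optimal coupling is unique and is induced by the Brenier map $\bt_\mu^\nu(x)=x-\nabla\phi_\mu^\nu(x)$. See \cite[Theorems 5.10 and 9.4]{Villani}.

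Minimizing $\E|X-Y|^2$ amounts to maximizing $\E[X\cdot Y]$. We denote this maximum by $\MC(\nu)$ when $\mu=\gamma$. If $\nu$ has finite support, there are numbers $\psi_y$, one for each atom $y$, such that
\begin{equation}\label{semidiscrete}
\phi_\mu^\nu(x)=\frac12|x|^2-f(x),\qquad f(x):=\max_y\{x\cdot y-\psi_y\},\qquad \max\E[X\cdot Y]=\E f(X)+\E\psi_Y .
\end{equation}

\subsection{Problem Formulation}
To speak about all architectures at once, we use Boolean circuits. The dimension $d=d(n)$ will be polynomial in a parameter $n$, which we usually omit from the notation.

\begin{definition}\label{def:efficient}
A sequence of maps $T:\R^{d}\to\R^{d}$ is \emph{efficient} if there is a polynomial $b=b(n)$ such that a Boolean circuit of polynomial size outputs the binary expansion of $T(x)$ when given the coordinates of $x$, clipped to $[-2^b,2^b]$ and rounded to multiples of $2^{-b}$.
\end{definition}

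\begin{remark}
Consider a network of any depth with polynomially many neurons, weights bounded by $2^{\operatorname{poly}(n)}$, and Lipschitz activations computable in polynomial time. Evaluating it in finite precision gives an efficient map that differs from it by at most $2^{-n}$ in $L^2(\gamma)$. The circuit in Definition~\ref{def:efficient} may depend on $\mud$ in an arbitrary way, so nothing is assumed about training.
\end{remark}

Our hypothesis is the existence of one-way functions secure against circuits of polynomial size. We use it only through the theorem of H{\aa}stad, Impagliazzo, Levin and Luby \cite{HILL}, which yields the following.
\begin{itemize}
\item[{\bf(G)}] With $m:=n^6$, there are maps $G:\{\pm1\}^n\to\{\pm1\}^m$, computed by circuits of polynomial size, such that $\P(D(G(k))=1)-\P(D(w)=1)$ is negligible for every sequence $D$ of circuits of polynomial size. Here $k$ and $w$ are uniform on $\{\pm1\}^n$ and $\{\pm1\}^m$.
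\end{itemize}

The data distributions will be of the following kind.

\begin{definition}\label{def:circuit}
Let $2\le N<d$ and $\Delta>0$. For each $j\in\{N+1,\dots,d\}$, fix indices $p(j)<q(j)<j$ and a gate $g_j:\{\pm1\}^2\to\{\pm1\}$. For $\sigma\in\{\pm1\}^N$, set $b_j:=\sigma_j$ if $j\le N$, and $b_j:=g_j(b_{p(j)},b_{q(j)})$ if $j>N$. Take amplitudes with
\[
1\ge a_1=\dots=a_N,\qquad a_{j-1}-a_j\ge\Delta\quad(N<j\le d),\qquad a_d\ge\Delta,
\]
and put $\by(\sigma):=(a_jb_j)_{j\in[d]}$. The law of $\by(\sigma)$ for uniform $\sigma$ is a \emph{circuit law with gap $\Delta$}.
\end{definition}

We will show that (i) an Euler scheme with very small potentials reaches every circuit law, while (ii) for some circuit laws, no efficient map approximates $\bt_\gamma^{\mud}$.

\section{An Euler Scheme with Three-Variable Potentials}\label{sec:Euler}
Let $\mud$ be a circuit law with gap $\Delta$, and fix a time step $0<\eps<1$. Let $Y$ be the current random vector and $\mu$ its law. If $\phi$ depends only on the coordinates in $I\subseteq[d]$, so does $\phi^c$. The best such $\phi$ in \eqref{dual} is therefore the Kantorovich potential between the marginals $\mu^I$ and $\mud^I$. With this potential, the Euler step of \cite{HM} reads
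\begin{equation}\label{Euler}
Y_I\ \leftarrow\ Y_I-\eps\nabla\phi_{\mu^I}^{\mud^I}(Y_I),
\end{equation}
and the other coordinates do not move. When $|I|\le3$, the potential has at most eight parameters $\psi_y$, by \eqref{semidiscrete}.

A {\it visit} to $I$ consists of $K$ consecutive steps \eqref{Euler}, with the potential recomputed each time. A {\it sweep} first visits the singletons $\{1\},\dots,\{d\}$, and then all triples in increasing order of their largest element, with ties broken arbitrarily. It takes at most $Kd^3$ steps. Set
\[
\theta:=(1-\eps)^K .
\]
The first lemma is a pathwise form of \cite[Proposition 5.3]{HM}.

\begin{lemma}\label{lem:visit}
Suppose that $Y$ has a density, and let $W:=\bt_{\mu^I}^{\mud^I}(Y_I)$. A visit to $I$ replaces $Y_I$ by $\theta Y_I+(1-\theta)W$, and the new vector again has a density.
\end{lemma}

\begin{proof}
One step replaces $Y_I$ by $Y_I':=(1-\eps)Y_I+\eps W$. On each of the finitely many sets where $W$ is constant, this is an invertible affine change of $Y$. So the new vector has a density. The support of $(Y_I,W)$ and the diagonal $\{(w,w)\}$ are both cyclically monotone. Written with inner products, cyclical monotonicity is a family of inequalities linear in the first variable. Hence the support of $(Y_I',W)$ is cyclically monotone too. By uniqueness, the next Brenier map sends $Y_I'$ to the same point $W$, and the claim follows by induction.
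\end{proof}

The next lemma says that a visit rarely spoils coordinates that are already correct.

\begin{lemma}\label{lem:protect}
Let $I$ be a triple with largest element $j$. Let $H=I$, or let $H=I\setminus\{j\}$ with $j>N$. Suppose that $Y$ has a density, and that $Y^*$ is defined on the same probability space and has law $\mud$. Let $r\le\Delta/10$, and let $E$ be an event on which
\[
|Y_i-Y_i^*|\le r\quad(i\in H),\qquad \big||Y_j|-a_j\big|\le r .
\]
Then $W:=\bt_{\mu^I}^{\mud^I}(Y_I)$ satisfies $\P(E,\ W_H\neq Y_H^*)\le7\,\P(E^c)$.
\end{lemma}

\begin{proof}
For distinct $h,h'\in\prod_{i\in H}\{\pm a_i\}$, put $F(h,h'):=\P(E,\ Y_H^*=h,\ W_H=h')$. This is a flow on at most eight vertices. We claim that it has no directed cycle.

Suppose that $F(h_l,h_{l+1})>0$ along a cycle $(h_l)$. For each $l$, pick a value $(x_l,w_l)$ that $(Y_I,W)$ takes on the corresponding event and that lies in the support of its law. Let $\alpha:=0$ if $H=I$, and $\alpha:=a_j$ otherwise. In both cases $a_i\ge\alpha+\Delta$ for $i\in H$. The $H$-part of $w_l$ is $h_{l+1}\neq h_l$, while that of $w_{l-1}$ is $h_l$. Therefore
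\[
|x_l-w_l|\ \ge\ 2\alpha+2\Delta-r\ >\ 2\alpha+3r\ \ge\ |x_l-w_{l-1}|\qquad\text{for all }l .
\]
This contradicts cyclical monotonicity and proves the claim.

An acyclic flow is a sum of flows along simple paths, whose total weight is the sum of the positive net outflows. As $W_H$ and $Y_H^*$ have the same law, the net outflow at $h$ is
\[
\P(E,\ Y_H^*=h)-\P(E,\ W_H=h)\ \le\ \P(E^c,\ W_H=h).
\]
The total weight is thus at most $\P(E^c)$. Each path has at most seven edges, so $\sum_{h,h'} F(h,h')\le7\,\P(E^c)$.
\end{proof}

\begin{theorem}\label{thm:sweep}
Let $\mud$ be a circuit law with gap $\Delta$, and suppose that $\theta\le\Delta^2/(100d^3)$. Starting from $\gamma$, one sweep produces a law $\mu$ with
\[
W_2^2(\mu,\mud)\le2d\,(1-\eps)^K .
\]
\end{theorem}

\begin{proof}
Let $X\sim\gamma$ be the initial vector. Put $Y^*:=\by(\sign X_1,\dots,\sign X_N)$, which has law $\mud$, and $r:=\sqrt\theta\le\Delta/10$. At any stage of the sweep, call an event {\it good for} $P\subseteq[d]$ if, on that event,
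\[
\big||Y_i|-a_i\big|\le r\quad(i\in[d]),\qquad |Y_i-Y_i^*|\le r\quad(i\in P).
\]
By Lemma~\ref{lem:visit}, the visit to $\{i\}$ brings $Y_i$ within $\theta(|X_i|+1)$ of one of the points $\pm a_i$. For $i\le N$ this point is $a_i\sign X_i$, because optimal maps on the line are monotone. After the singletons, the event $\{\max_i|X_i|\le1/(2r)\}$ is therefore good for $[N]$. Its complement has probability at most $2de^{-1/(8\theta)}$.

Consider a visit to a triple $I$ with largest element $j$, and suppose that $E$ is good for some $P\supseteq[N]\cup[j-1]$ before the visit. Apply Lemma~\ref{lem:protect} with $H:=I\cap P$. The event $E':=E\cap\{W_H=Y_H^*\}$ satisfies $\P(E'^c)\le8\,\P(E^c)$. On $E'$, each updated coordinate $Y_i$ lies within $\theta(2+r)\le r$ of $W_i$, so $E'$ is good for $P$ after the visit. If $j>N$ and $I=\{p(j),q(j),j\}$, then $W$ is an atom of $\mud^I$ and obeys the gate $g_j$. In that case $W_j=Y_j^*$ on $E'$, and $E'$ is good for $P\cup\{j\}$. This triple is visited before any triple with a larger maximum, so the induction continues.

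At the end we have an event that is good for $[d]$, whose complement has probability
\[
\rho\le8^{d^3/6}\cdot2de^{-1/(8\theta)}\le e^{d^3-1/(8\theta)}\le e^{-1/(10\theta)} .
\]
Every step is a convex combination, so $|Y_i|\le\max\{|X_i|,1\}$ throughout and $|Y-Y^*|\le|X|+2\sqrt d$. By the Cauchy--Schwarz inequality and $\E|X|^4\le3d^2$,
\[
W_2^2(\mu,\mud)\le\E|Y-Y^*|^2\le dr^2+12d\sqrt\rho\le2d\theta,
\]
where the last step uses $1/\theta\ge100d^3\ge2700$.
\end{proof}

\section{Optimal Couplings with Nearly Orthogonal Targets}\label{sec:plant}
We turn to the one-shot side. Recall Slepian's inequality \cite{Slepian}: if $\xi$ and $\xi'$ are centered Gaussian vectors with unit variances and $\E[\xi_i\xi_j]\le\E[\xi_i'\xi_j']$ for all $i,j$, then $\P(\xi_i\le t_i\ \forall i)\le\P(\xi_i'\le t_i\ \forall i)$ for all real $t_i$. The thresholds $t_i$ are arbitrary, and this lets us handle dual weights about which nothing is known.

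\begin{proposition}\label{prop:plant}
Let $n$ be larger than an absolute constant. Let $\nu$ be a probability measure on at most $2^n$ unit vectors of $\R^d$, with $v\cdot v'\le n^{-2}$ for distinct atoms $v,v'$. Let $(X,V)$ be a coupling of $\gamma$ and $\nu$ with $\E[X\cdot V]\ge\MC(\nu)-n^{-2}$, and let $Z\sim\gamma$ be independent of $V$. Then, for every Borel set $B\subseteq\R^d\times\R^d$,
\begin{equation}\label{plant}
\P\big((X,V)\in B\big)\ \le\ \frac2n+n^3\sum_{\tau=0}^{\lfloor2\sqrt n\rfloor}\P\big((Z+\tau V,V)\in B\big).
\end{equation}
\end{proposition}

\begin{proof}
Write $p_v:=\nu(\{v\})>0$ for the weights, and take $\psi_v$ and $f$ from \eqref{semidiscrete} with $\mu=\gamma$. Put $q:=n^{-2}$. By continuity, there is a level $\ell\in\R$ such that the numbers $s_v:=(\ell+\psi_v)/\sqrt{1-q}$ satisfy
\begin{equation}\label{level}
\prod_v\Phi(s_v)=e^{-n},\qquad\text{whence}\qquad\sum_v\bar\Phi(s_v)\le-\sum_v\log\Phi(s_v)=n .
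\end{equation}
We discard four unlikely events.
\begin{itemize}
\item[(a)] The variable $f(X)+\psi_V-X\cdot V$ is nonnegative and has mean at most $n^{-2}$. It exceeds $n^{-1/2}$ with probability at most $n^{-3/2}$.
\item[(b)] Compare $(X\cdot v)_v$ with $(\sqrt q\,\zeta+\sqrt{1-q}\,\zeta_v)_v$, where $\zeta$ and the $\zeta_v$ are independent standard normals. Slepian's inequality gives
\[
\P\big(f(X)\le\ell-n^{-1/2}\big)\le\P(\zeta\le-\sqrt n)+\P(\zeta_v\le s_v\ \forall v)\le e^{-n/2}+e^{-n}.
\]
\item[(c)] By \eqref{level}, $\E[\bar\Phi(s_V)/p_V]\le n$. Hence $\P(\bar\Phi(s_V)>n^2p_V)\le1/n$.
\item[(d)] By a union bound over the atoms, $\P(X\cdot V>2\sqrt n)\le2^ne^{-2n}$.
\end{itemize}
Let $E$ be the event that none of these occurs. Then $\P(E^c)\le2/n$ for large $n$.

On $E$, put $u:=\max\{X\cdot V,0\}\le2\sqrt n$. By (a) and (b),
\[
u\ \ge\ \ell+\psi_V-2n^{-1/2}\ =\ \sqrt{1-q}\,s_V-2n^{-1/2},
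\]
and so $s_V\le(1+q)(u+2n^{-1/2})\le u+3n^{-1/2}$. Integrating the normal density over the interval $[u+3n^{-1/2},u+4n^{-1/2}]$ and using (c), we get
\[
n^2p_V\ \ge\ \bar\Phi(s_V)\ \ge\ \frac{1}{\sqrt{2\pi n}}\,e^{-(u+4n^{-1/2})^2/2}\ \ge\ \frac{e^{-10}}{\sqrt{2\pi n}}\,e^{-u^2/2}.
\]
The integer $\tau=\lfloor u\rfloor$ satisfies $\tau X\cdot V-\tau^2/2\ge u^2/2-1/2$. For large $n$, it follows that
\[
1\ \le\ n^3p_V\sum_{\tau=0}^{\lfloor2\sqrt n\rfloor}e^{\tau X\cdot V-\tau^2/2}\qquad\text{on }E .
\]
Multiply this by $\mathbf 1_B(X,V)$, and bound the term indexed by $V$ by the sum over all atoms. This yields
\[
\P\big(E,\ (X,V)\in B\big)\le n^3\sum_{\tau=0}^{\lfloor2\sqrt n\rfloor}\sum_vp_v\int\mathbf 1_B(x,v)\,e^{\tau x\cdot v-\tau^2/2}\,d\gamma(x).
\]
The exponential is the density of $Z+\tau v$ with respect to $\gamma$, and \eqref{plant} follows.
\end{proof}

\section{Intractability of the Optimal Transport Map}\label{sec:hard}
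Assume (G), and let $n$ be large. We may suppose that
\begin{equation}\label{orth}
w\cdot w'\le mn^{-2}\qquad\text{for all distinct $w,w'$ in the range of }G .
\end{equation}
To see this, identify $\{\pm1\}^m$ with $\mathbb F_2^m$, and let $A$ be a uniformly random invertible matrix over $\mathbb F_2$. For $w\neq w'$, the difference of $Aw$ and $Aw'$ is uniform on the nonzero vectors. By Hoeffding's inequality, the pair $(Aw,Aw')$ violates \eqref{orth} with probability at most $2e^{-n^2/2}$. There are at most $4^n$ pairs, so most choices of $A$ work for all of them. We replace $G$ by $A\circ G$ for such a choice. Property (G) is preserved, since $A$ is a bijection computed by a small circuit.

We now define the data. Let $L:=n^4$ and $N:=nL$. Split $\sigma\in\{\pm1\}^N$ into $n$ groups of $L$ signs, and let the {\it key} $k(\sigma)\in\{\pm1\}^n$ consist of the products of the groups. Take a circuit with $S=\operatorname{poly}(n)$ gates that computes $G(k(\sigma))$. Append $R:=(N+S)^2$ copies of each of its $m$ output bits, and call these last $mR$ wires the {\it output coordinates}. Thus $d=N+S+mR$ is polynomial in $n$. With
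\[
\lambda:=(mR)^{-1/2}=\frac{n^{-3}}{N+S}
\]
and a parameter $\kappa\in[2\lambda,1]$, choose the amplitudes
\begin{equation}\label{amplitudes}
a_j:=\kappa\quad(j\le N),\qquad a_j:=\lambda\Big(1+\frac{d-j}{d^2}\Big)\quad(j>N).
\end{equation}
Throughout this section, $\mud$ is the resulting circuit law. It has gap $\Delta=\lambda/d^2\ge d^{-5/2}$.

For $w\in\{\pm1\}^m$, let $\bv(w)\in\R^d$ be the unit vector that equals $\lambda w_i$ on the $R$ copies of the $i$-th output bit and vanishes off the output coordinates. Then
\begin{equation}\label{decomposition}
\by(\sigma)=\kappa(\sigma,0)+\bv\big(G(k(\sigma))\big)+e(\sigma),\qquad |e(\sigma)|_1\le(2S+1)\lambda\le2n^{-3},
\end{equation}
and the moduli of the coordinates of $e(\sigma)$ do not depend on $\sigma$. When $Y=\by(\sigma)$, we write $V:=\bv(G(k(\sigma)))$, which is a function of $Y$. By \eqref{orth}, the law $\nu$ of $V$ meets the conditions of Proposition~\ref{prop:plant}.

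Call a coupling $(X,Y)$ of $\gamma$ and $\mud$ {\it nearly optimal} if $\E[X\cdot Y]\ge\MC(\mud)-n^{-3}$. For $\kappa=1$, the first term in \eqref{decomposition} is far larger than the second. It nevertheless has almost no influence on the choice of the key.

\begin{lemma}\label{lem:reduce}
For every $\kappa\in[2\lambda,1]$ and every nearly optimal $(X,Y)$, we have $\E[X\cdot V]\ge\MC(\nu)-9n^{-3}$.
\end{lemma}

\begin{proof}
We build a competitor. Let $(X,V')$ be an optimal coupling of $\gamma$ and $\nu$. As $\nu$ lives on the output coordinates, we can take $V'$ independent of $X_{[N]}$. Using fresh randomness, draw a key $k'$ uniformly among those with $\bv(G(k'))=V'$. Then $k'$ is uniform and independent of $X_{[N]}$.

Start from the signs of $X_{[N]}$. In each group whose product disagrees with $k'$, reverse the sign at the position where $|X_j|$ is smallest. Call the result $\sigma'$, so that $k(\sigma')=k'$. Given $k'$ and the moduli of $X_{[N]}$, the signs at the other $L-1$ positions of each group are independent and uniform, and they determine the remaining sign. Hence $\sigma'$ is uniform and $\by(\sigma')$ has law $\mud$.

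Since $\P(|X_j|>t)\le e^{-t/2}$, the smallest modulus in a group has mean at most $2/L$. The reversals therefore lower $\E[X_{[N]}\cdot\sigma']$ by at most $4n/L=4n^{-3}$. Under any coupling, $\E|X\cdot e(\sigma)|\le2n^{-3}$. By \eqref{decomposition},
\[
\MC(\mud)\ \ge\ \kappa\,\E|X_{[N]}|_1+\MC(\nu)-6n^{-3}.
\]
On the other hand, a nearly optimal coupling satisfies
\[
\MC(\mud)-n^{-3}\ \le\ \kappa\,\E|X_{[N]}|_1+\E[X\cdot V]+2n^{-3}.
\]
The two inequalities give the claim.
\end{proof}

\begin{proposition}\label{prop:hard}
Let $T$ be efficient. For all large $n$, all $\kappa\in[2\lambda,1]$, and all nearly optimal $(X,Y)$,
\[
\P\big(T(X)\cdot V>n^{-1/2}|T(X)|\big)\le3/n .
\]
\end{proposition}

\begin{proof}
Let $B:=\{(x,v):T(x)\cdot v>n^{-1/2}|T(x)|\}$. For $w\in\{\pm1\}^m$ and an integer $0\le\tau\le2\sqrt n$, set
\[
\beta_\tau(w):=\P\big((Z+\tau\bv(w),\bv(w))\in B\big).
\]
By Lemma~\ref{lem:reduce} and Proposition~\ref{prop:plant}, it suffices to show that $\max_\tau\E\beta_\tau(G(k))$ is negligible for uniform $k$. This quantity depends neither on $\kappa$ nor on the coupling.

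First let $w$ be uniform. For fixed $x$, we have $T(x)\cdot\bv(w)=\sum_ic_iw_i$ with $\sum_ic_i^2\le|T(x)|^2/m$. Hoeffding's inequality gives $\P((x,\bv(w))\in B)\le e^{-m/(2n)}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{uniform}
\E\beta_\tau(w)=\E\Big[\mathbf 1_B(Z,\bv(w))\,e^{\tau Z\cdot\bv(w)-\tau^2/2}\Big]\le e^{\tau^2/2-m/(4n)}\le e^{2n-n^5/4}.
\end{equation}

Now fix, for each $n$, a value of $\tau$ that maximizes $\E\beta_\tau(G(k))$. Consider the following test of a string $w$: sample the clipped and rounded coordinates of $Z+\tau\bv(w)$, evaluate $T$, and check the inequality that defines $B$. Before rounding, these coordinates are independent normals with unit variance and means in $\{0,\pm\tau\lambda\}$. Numerical inversion of $\Phi$ samples their roundings in polynomial size, within total variation distance $2^{-n}$. After squaring, the final check is a comparison of rational numbers. The test is thus a randomized circuit of polynomial size that accepts $w$ with probability $\beta_\tau(w)$, up to an error of $2^{-n}$. Its random bits can be fixed without lowering its distinguishing advantage. So (G) shows that $\E\beta_\tau(G(k))-\E\beta_\tau(w)$ is negligible, and \eqref{uniform} completes the proof.
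\end{proof}

\subsection{Computing the Scores}
For $s>0$, the {\it denoiser} of $\mud$ is $D_s(y):=\E[Y\mid Y+sZ=y]$, where $Y\sim\mud$ and $Z\sim\gamma$ are independent. The score of the noised data $Y+sZ$ is $(D_s(y)-y)/s^2$. Approximations of these functions in $L^2$ are what a diffusion model learns, and they suffice for sampling in polynomial time \cite{CCL}.

\begin{proposition}\label{prop:score}
Let $\kappa=1$. For all $s>0$ and $0<\delta<1$, a randomized algorithm $\widehat D_s$ achieves
\[
\E\big|\widehat D_s(Y+sZ)-D_s(Y+sZ)\big|^2\le\delta^2
\]
with $\operatorname{poly}(d/\delta)$ arithmetic operations, exponentials, and evaluations of $\by$. The polynomial does not depend on $s$.
\end{proposition}

\begin{proof}
Write $\by(\sigma)=(\sigma,U(\sigma))$, and split the observation as $(y',y'')=(\sigma+sZ',U(\sigma)+sZ'')$. We have $|\by(\sigma)|^2\le d$, and $|U(\sigma)|\le2$ by \eqref{decomposition}. Put $\Lambda:=\log(4d^2/\delta^2)$.

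If $s^{-2}\ge2\Lambda$, output $\by(\sign y')$. This equals $Y$ except with probability $de^{-\Lambda}$. By Jensen's inequality, the mean squared error relative to $D_s$ is at most $4d^2e^{-\Lambda}=\delta^2$.

If $s^{-2}<2\Lambda$, we use importance sampling, analyzed in the standard way \cite{APSS}. Let $\pi$ be the conditional law of $\sigma$ given $y'$ alone. It is the product measure with means $\tanh(y_j'/s^2)$. The conditional law given $(y',y'')$ is $\omega\pi$, where
\[
\omega(\sigma):=\frac{\omega_0(\sigma)}{\int\omega_0\,d\pi},\qquad\omega_0(\sigma):=\exp\Big(-\frac{|y''-U(\sigma)|^2}{2s^2}\Big).
\]
Let $\sigma$ denote the true input and $\sigma'$ a fresh sample from $\pi$. The pair $(\sigma,\sigma')$ is independent of $Z''$. By the convexity of $t\mapsto1/t$ and a Gaussian integral,
\[
\chi:=\E\int\omega^2d\pi=\E\,\omega(\sigma)\le\E\frac{\omega_0(\sigma)}{\omega_0(\sigma')}=\E\,e^{|U(\sigma)-U(\sigma')|^2/s^2}\le e^{32\Lambda}.
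\]
Draw $\sigma^1,\dots,\sigma^M$ independently from $\pi$, and output $\widehat D_s:=A_1/A_0$, where
\[
A_1:=\frac1M\sum_{i=1}^M\omega(\sigma^i)\by(\sigma^i),\qquad A_0:=\frac1M\sum_{i=1}^M\omega(\sigma^i).
\]
The unknown normalization of $\omega$ cancels in the ratio. Given the observation, $A_1$ and $A_0$ have means $D_s$ and $1$. Since $|\widehat D_s|\le\sqrt d$, we have $|\widehat D_s-D_s|\le\sqrt d\,|A_0-1|+|A_1-D_s|$. The mean squared error is thus at most $4d\chi/M$, and $M=\lceil4de^{32\Lambda}/\delta^2\rceil$ suffices.
\end{proof}

\subsection{The Separation}
We can now state the main result.

\begin{theorem}\label{thm:main}
Assume that one-way functions secure against circuits of polynomial size exist. Let $\mud$ be the circuit law with amplitudes \eqref{amplitudes}, where $\kappa\in[2\lambda,1]$, and let $\bt:=\bt_\gamma^{\mud}$. For every efficient $T$ and all large $n$, the following hold.
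\begin{itemize}
\item[(i)] For all $\eps,\delta\in(0,1)$, a sweep of $O(\eps^{-1}d^3\log(d/\delta))$ Euler steps \eqref{Euler} takes $\gamma$ to a law $\mu$ with $W_2(\mu,\mud)\le\delta$.
\item[(ii)] $\gamma\{x:|T(x)-\bt(x)|\le1-1/n\}\le3/n$.
\item[(iii)] If $\kappa=2\lambda$, then $1\le|\bt|\le1+4n^{-3}$ almost everywhere, and
\[
\int T\cdot\bt\,d\gamma\le3n^{-1/2}\|T\| .
\]
\item[(iv)] If $\kappa=1$, the denoisers of $\mud$ at all noise levels can be computed within $L^2$ error $\delta$ in $\operatorname{poly}(d/\delta)$ operations.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is Theorem~\ref{thm:sweep} with $\Delta\ge d^{-5/2}$ and $K=O(\eps^{-1}\log(d/\delta))$. Part (iv) is Proposition~\ref{prop:score}. For the rest, let $X\sim\gamma$ and $Y:=\bt(X)$.

For (ii), let $T'$ be the projection of $T$ onto the output coordinates, which is also efficient. By Proposition~\ref{prop:hard}, with probability at least $1-3/n$,
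\[
|T'(X)-V|^2\ge|T'(X)|^2-2n^{-1/2}|T'(X)|+1\ge1-1/n .
\]
On this event, \eqref{decomposition} gives $|T(X)-Y|\ge\sqrt{1-1/n}-2n^{-3}>1-1/n$.

For (iii), \eqref{decomposition} gives $|Y-V|\le2\lambda N+2n^{-3}\le4n^{-3}$, and $|Y|\ge|V|=1$ by \eqref{amplitudes}. Split the expectation according to the event in Proposition~\ref{prop:hard}. The Cauchy--Schwarz inequality yields
\[
\E[T(X)\cdot Y]\le\big(n^{-1/2}+\sqrt{3/n}+4n^{-3}\big)\|T\|\le3n^{-1/2}\|T\|.\qedhere
\]
\end{proof}

A one-shot method such as \cite{Seguy} fits a network $T$ to transported pairs by least squares. One might hope that a poor fit of the Brenier map could still be a good generator. Here it is not. We only assume that halving the output of $T$ does not improve the fit, which holds for a minimizer over any class containing $T/2$.

\begin{corollary}\label{cor:collapse}
In Theorem~\ref{thm:main}, let $\kappa=2\lambda$ and suppose that $\|T-\bt\|\le\|T/2-\bt\|$. Then $\|T\|\le4n^{-1/2}$, and
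\[
W_2(T_\#\gamma,\mud)\ge1-4n^{-1/2}=(1-o(1))\,W_2(\delta_0,\mud),
\]
where $\delta_0$ is the point mass at the origin.
\end{corollary}

\begin{proof}
Expanding the hypothesis gives $\frac34\|T\|^2\le\int T\cdot\bt\,d\gamma\le3n^{-1/2}\|T\|$. By the triangle inequality, $W_2(T_\#\gamma,\mud)\ge W_2(\delta_0,\mud)-\|T\|$, and $W_2(\delta_0,\mud)=\|\bt\|\in[1,1+4n^{-3}]$.
\end{proof}

\begin{remark}
The particles of the exact gradient flow in \cite{HM} travel along $e^{-t}X+(1-e^{-t})\bt(X)$. By Theorem~\ref{thm:main} (ii), these trajectories cannot be simulated efficiently. The sweep converges because its restricted potentials lead it along other paths.
\end{remark}

\begin{remark}
The proofs of (ii), (iii) and Corollary~\ref{cor:collapse} apply to every nearly optimal coupling $(X,Y)$ in place of $(X,\bt(X))$. This includes entropic optimal plans for the cost $\frac12|x-y|^2$ with regularization at most $n^{-8}$, since the mutual information of any coupling is at most $N\log2\le n^5$. Discreteness of the data is not essential either. If $(X,Y+sZ)$ is an optimal coupling of $\gamma$ with the smoothed data and $s\le n^{-3}/d$, then $(X,Y)$ is nearly optimal.
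\end{remark}

\begin{remark}
For $\kappa=1$, parts (ii) and (iv) rule out any general polynomial-time procedure that turns $L^2$-accurate scores into the Brenier map. The error in (ii) is then of order one, while $\|\bt\|$ is of order $\sqrt N$. Products bring the two scales close together. The Brenier map and the denoisers of $J$ independent copies of $\mud$ act on each copy separately. Fixing all inputs but one, we see that every efficient map has mean squared error at least $J/2$. Given $\eta>0$, take $J=\lceil d^{1/\eta}\rceil$. In dimension $d'=Jd$, the relative mean squared error is then at least $\frac12(d')^{-\eta}$.
\end{remark}

\section{Domain Adaptation}\label{sec:DA}
The comparison with one-shot methods in \cite{HM} uses a second dataset as the initial law $\mu_0$. In that setting, a worst-case assumption is enough, and the Euler scheme needs no prescribed order of visits. The argument rests on the familiar fact that the distance between two cosets of a linear code is a nearest codeword problem.

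Fix $0<\eta\le1/10$. Consider $m$ equations $\sigma^{S_a}=c_a$ in $n$ unknown signs, where $|S_a|=3$, $\sigma^{S_a}:=\prod_{i\in S_a}\sigma_i$, and $c_a\in\{\pm1\}$. (The letters $m$ and $n$ are no longer tied by (G).) Assume that every unknown occurs in at least one and at most $Q$ equations. Let $d:=n+m$. With $\sigma$ uniform and $U$ independent and uniform on $[-\eta,\eta]^d$, let $\mu_0$ and $\mud$ be the laws of
\[
Y^0:=\big(2\sigma,(c_a\sigma^{S_a})_{a\le m}\big)+U\qquad\text{and}\qquad Y^*:=\big(2\sigma,(\sigma^{S_a})_{a\le m}\big).
\]
Put $I_a:=S_a\cup\{n+a\}$. Let $\mathcal F$ consist of the sums $\sum_a\phi_a(x_{I_a})$ over families of pairwise disjoint blocks $I_a$. The objective in \eqref{dual} splits over such a family, so it is maximized over $\mathcal F$ by a sum of Kantorovich potentials of marginals. At each step, we take such a maximizer $\phi$ and set $Y^{k+1}:=Y^k-\eps\nabla\phi(Y^k)$. Let $\mu_k$ be the law of $Y^k$.

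\begin{proposition}\label{prop:DA}
\begin{itemize}
\item[(i)] For every such system and $0<\eps<1$, we have $W_2^2(\mu_k,\mud)\le5d\,e^{-\eps k/(3Q)}$.
\item[(ii)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there are constants $\eta$ and $Q$ for which no polynomial-time algorithm, given the system, always returns a circuit $T$ with $\|T-\bt_{\mu_0}^{\mud}\|_{L^2(\mu_0)}\le0.7\sqrt d$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Suppose that $Y^k$ has a density and that each of its coordinates lies between those of $Y^0$ and $Y^*$. Then $Y^k_{I_a}$ is within $2+4\eta$ of $Y^*_{I_a}$. Every other atom of $\mud^{I_a}$ differs from $Y^*_{I_a}$ in a coordinate of $S_a$, and is at distance at least $4-\eta$ from $Y^k_{I_a}$. So $Y^*_{I_a}$ is the nearest atom. As it has the right law, the Brenier map of the block sends $Y^k_{I_a}$ to $Y^*_{I_a}$. The step therefore multiplies $Y^k-Y^*$ by $1-\eps$ on the chosen blocks, which preserves both hypotheses. It also follows that the dual value of a family is $\frac12\sum_a\E|Y^k_{I_a}-Y^*_{I_a}|^2$.

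The blocks cover $[d]$, and each meets fewer than $3Q$ others. They can thus be split into $3Q$ families of disjoint blocks. The chosen family carries at least a fraction $1/(3Q)$ of $\E|Y^k-Y^*|^2$, so each step multiplies this quantity by at most $1-\eps/(3Q)$. Its initial value is at most $5d$.

(ii) By H{\aa}stad's theorem \cite{Hastad} in its bounded-occurrence form (see \cite{Trevisan}), for every $\eta>0$ there is a $Q$ such that the following is NP-hard under randomized reductions: decide whether a fraction $1-\eta$ of the equations can be satisfied, or at most a fraction $\frac12+\eta$. Repeating each equation a constant number of times and enlarging $Q$, we may assume that $n\le\eta m$.

In the first case, multiplying $\sigma$ coordinatewise by a good assignment defines a coupling, which gives $W_2(\mu_0,\mud)\le\sqrt{16n+4\eta m}+\eta\sqrt d$. In the second case, $(c_a\sigma^{S_a})_a$ and $(\tilde\sigma^{S_a})_a$ differ in at least $(\frac12-\eta)m$ places for all $\sigma,\tilde\sigma$. Hence $W_2(\mu_0,\mud)\ge\sqrt{(2-4\eta)m}-\eta\sqrt d$. For small $\eta$, these two bounds are below $0.001\sqrt d$ and above $1.41\sqrt d$.

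Given $T$ as in the statement, clip it to $[-2,2]^d$, which does not increase its error. Then $(\E|T(Y^0)-Y^0|^2)^{1/2}$ is at most $0.701\sqrt d$ in the first case and at least $0.71\sqrt d$ in the second. Sampling $Y^0$ distinguishes the two cases in polynomial time.
\end{proof}

\subsection{Discussion: What Remains Open?}
The data distributions in this paper are constructed for the purpose. They show that iteration can be superpolynomially better than learning the optimal transport map, but not that this mechanism is the one at work on image data.

Theorem~\ref{thm:sweep}, like the theory in \cite{HM}, uses exact potentials between population laws. Theorem~\ref{thm:main} thus compares the two approaches when training is unlimited on both sides and only the size of the networks is restricted. We have not proved a finite-sample version of the sweep.

Finally, the lower bounds concern the optimal map and nearly optimal plans. They cannot exclude a method that aims at this map and ends up with some other generator, since a small generator exists. It is also open whether a single distribution can have both easy scores and the complete loss of correlation in Theorem~\ref{thm:main} (iii).

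\end{document}
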